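# Graph Scan Statistics with Connectivity Constraints in Time $2^{O(\sqrt k)}\,n$ on Minor-Free Networks

Claude

*Autonomous unpublished manuscript*

A graph scan statistic scores the connected sets of nodes in a network and reports the best one as an anomaly. Cadena, Chen, and Vullikanti (2019) maximize such scores over sets of at most $k$ nodes in time $O((2e)^k|A|m\log(n/\epsilon))$, where $|A|\le n$ is the number of significance levels. We show that on networks excluding a fixed minor, such as planar networks, the exact optimum can be found with probability $1-\epsilon$ in time $2^{O(\sqrt k)}n\log(1/\epsilon)$. This holds for one-sided statistics that count significant nodes, such as Berk–Jones and higher criticism, and for additive statistics with real weights. The published subexponential methods for these networks have logarithmic factors in the exponent and are superlinear in $n$. Our main tool samples, in expected time $k^{O(1)}n$, a subgraph of treewidth $O(\sqrt k)$ that contains any given $k$ nodes with probability $2^{-O(\sqrt k)}$, independently of $n$. On unrestricted networks, a deterministic $2^{o(k)}n^{O(1)}$ algorithm would imply $\mathsf{FPT}=\mathsf{W[1]}$.

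Additional Key Words and Phrases: Scan statistics, parameterized complexity, excluded minors, pattern covering

## 1 INTRODUCTION

Disease outbreaks, traffic jams, and water contamination all show up as connected groups of unusual readings in a network. Scan statistics make the search for such a group a hypothesis test. Each connected set $S$ receives a score $F(S)$ measuring the evidence against a null model, and the task is to maximize this score.

Cadena et al. (2019) showed that the task is NP-hard and parameterized it by a bound $k$ on $|S|$. Their main result, Theorem 4.3, finds the optimum of a non-parametric statistic with probability $1-\epsilon$ in time $O((2e)^k|A|m\log(n/\epsilon))$ and space $O(2^kn)$. Here $n$ and $m$ count nodes and edges, and $A$ is the set of candidate significance levels. The bound is attractive because each level costs nearly linear time in the size of the network.

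Many of the motivating networks, such as county maps, are planar. On planar networks, later methods make the dependence on $k$ subexponential, but they give up the linear dependence on the network. This article obtains both.

### 1.1 Contributions

(1) *An exact algorithm with running time $2^{O(\sqrt k)}n\log(1/\epsilon)$ on $K_h$-minor-free networks, for fixed $h$* (Theorem 4.6). It handles the counting and additive statistics of Section 3.1. The exponent drops from $k$ to $\sqrt k$, and the factors $|A|$ and $\log n$ disappear. When $h$ is part of the input, the time is $2^{O(h^9\sqrt k)}n(\log n)^{O(1)}\log(1/\epsilon)$.

(2) *A covering theorem whose success probability does not depend on $n$* (Theorem 4.4). For fixed $h$, its treewidth $O(\sqrt k)$ and probability $2^{-O(\sqrt k)}$ are optimal up to the hidden constants.

(3) *An extension to monotone parametric statistics with integer baselines* (Theorem 5.1).

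We claim no improvement on unrestricted networks, where Theorem 3.1 gives an obstacle. Our constants are large, and we report no experiments.

## 2 RELATED WORK

Table 1 lists the bounds that existing methods give for finding a best connected set of $k$ nodes.

**Table 1. Running times at constant error probability**

| Method | Networks | Time |
|---|---|---|
| Cadena et al. (2019) | all | $(2e)^k\lvert A\rvert m\log n$ |
| Björklund et al. (2016); Cadena et al. (2017) | all | $2^km(k\log n)^{O(1)}$ per level, 0/1 weights |
| Fomin et al. (2022) | apex-minor-free | $2^{O(\sqrt k\log^2k)}n^{O(1)}$ |
| Nederlof (2020) | planar | $2^{\tilde O(\sqrt k)}n^{O(1)}$ |
| Bentert et al. (2026) | planar | $2^{\tilde O(\sqrt k)}$ times subcubic in $n$ |
| Marx et al. (2026) | fixed excluded minor | $2^{\tilde O(\sqrt k)}n^{O(1)}$ |
| **This article** | fixed excluded minor | $2^{O(\sqrt k)}n$ |

### 2.1 Algorithms for General Networks

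The algorithm of Cadena et al. (2019) uses color coding. Algebraic sieving lowers the base of the exponential to 2 for small integer weights, and Nederlof (2025) nearly reaches this base deterministically for weighted paths. The recent subexponential algorithms for Steiner problems of Hajiaghayi and Mittal (2026) are subexponential in $n$, rather than in $k$.

### 2.2 Algorithms for Planar and Minor-Free Networks

Fomin et al. (2022) introduced *low-treewidth pattern covering*. In apex-minor-free graphs, they sample a subgraph of treewidth $O(\sqrt k\log k)$ that contains a given connected $k$-set with probability $2^{-O(\sqrt k\log^2k)}n^{-O(1)}$. Marx et al. (2026), building on Nederlof (2020), treat every excluded minor and disconnected sets. Their bags meet the set in $O(\sqrt k\log^2k)$ nodes, with a success probability of the same form. These are the closest results to ours. Linear dependence on $n$ is known for planar subgraph isomorphism at a cost of $2^{O(k)}$ (Dorn 2010).

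### 2.3 Sources of the Techniques

Several of our ingredients are adapted from earlier work.

- Node lengths of small Euclidean norm, and the extraction of a minor from random paths, come from Biswal et al. (2010).
- Bonnet et al. (2026) find separators in linear time by reweighting along shortest-path trees and applying the decomposition of Klein et al. (1993). Section 4.1 is a variant of this approach.
- The recursion on a region and its boundary follows Robertson and Seymour (1995). Discarding part of a separator appears in Fomin et al. (2022) and Marx et al. (2026).
- Lemma 4.3 is an algorithmic form of fractional treedepth fragility (Dvořák and Sereni 2020). Its proof draws on Andreae (1986) and on the Baker game (Dvořák 2020).

The step that removes the logarithms and the dependence on $n$ from the probability is the doubling rule of Section 4.2.

## 3 PRELIMINARIES

Let $G=(V,E)$ be a simple graph with $n\ge2$ nodes and $m$ edges. For a function $f$ on nodes, $f(S)=\sum_{v\in S}f(v)$, and $\|f\|$ is its Euclidean norm. The *size* of a graph is its number of nodes plus edges. Logarithms have base 2. Arithmetic operations, comparisons, and biased coin flips have unit cost.

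### 3.1 Non-Parametric Scan Statistics

Each node has a $p$-value $p(v)\in(0,1]$. Let $W(S,\alpha)$ be the number of nodes of $S$ with $p(v)\le\alpha$. We consider two kinds of scores, and we assume that $F(S)$ can be evaluated in time polynomial in $|S|$.

A *counting statistic* has the form
$$F(S)=\max_{0<\alpha\le\alpha_{\max}}\phi(W(S,\alpha),|S|,\alpha),$$
where $\phi(a,t,\alpha)$ is nondecreasing in $a$. Examples are the Berk–Jones (BJ), higher criticism, Kolmogorov–Smirnov, Anderson–Darling, and Jager–Wellner statistics in their one-sided forms, which vanish when $a\le\alpha t$. For BJ, $\phi(a,t,\alpha)=t\cdot KL(a/t,\alpha)$ when $a>\alpha t$. In these examples $\phi$ is nonincreasing in $\alpha$, so $F(S)$ is evaluated by trying the $p$-values in $S$.

An *additive statistic* has the form $F(S)=\psi(w(S),|S|)$, where $w$ is a real node weight and $\psi$ is nondecreasing in its first argument. Examples are the Fisher, truncated Fisher, Stouffer, and Edgington statistics.

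Two non-parametric rows of Table 2 in Cadena et al. (2019) are of neither kind. The weighted Fisher statistic with positive weights is a ratio of sums and is maximized by a single node. The stochastic-ordering statistic integrates over $\alpha$, and we do not treat it.

### 3.2 Parametric Scan Statistics

Here each node has an event count $c(v)$ and a baseline $b(v)$, and $F(S)=g(c(S),b(S))$. We call $F$ *monotone* if $g$ is nondecreasing in its first argument, as it is for the one-sided Kulldorff statistic.

### 3.3 Problem Formulation

**Problem 1.** *Given $G$, $F$, and $k$, find a nonempty connected set $S$ with $|S|\le k$ that maximizes $F(S)$.*

We write $OPT(F,k)$ for the maximum.

### 3.4 Hardness

**Theorem 3.1.** *If a deterministic algorithm solves Problem 1 for the BJ statistic on all graphs in time $2^{o(k)}n^{O(1)}$, then $\mathsf{FPT}=\mathsf{W[1]}$.*

This follows from known hardness of Set Cover; the reduction is in the Appendix.

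### 3.5 Final Problem Formulation: Networks with an Excluded Minor

From now on, we are given $h\ge4$ such that $G$ has no $K_h$ minor. For planar graphs, $h=5$. We use three published results.

**Fact 1** (Kostochka 1984; Thomason 1984). *There is a positive integer $D=O(h\sqrt{\log h})$ such that every $K_h$-minor-free graph $H$ has at most $D|V(H)|$ edges.*

A *$\delta$-chop* of a connected graph runs breadth-first search (BFS) from any root and picks any offset $a$. It deletes the edges between levels $i$ and $i+1$ for all $i\equiv a\pmod\delta$.

**Fact 2** (Klein et al. 1993). *There is an absolute constant $\kappa\in\mathbb N$ with the following property. Start with a $K_h$-minor-free graph $H$ and, for $\kappa h$ rounds, apply a $\delta$-chop to every current component. Then any two nodes of a final component are within $\kappa h^2\delta$ edges of each other in $H$.*

For partitions $P,Q$ of a set $U$, let $P\vee Q$ be their finest common coarsening.

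**Fact 3** (Bodlaender et al. 2015). *From a list of weighted partitions of a nonempty set $U$, one can select at most $2^{|U|}$, in time $2^{O(|U|)}$ per list element, so that the following holds for every partition $Q$. If $P\vee Q=\{U\}$ for a listed $P$, then $P'\vee Q=\{U\}$ for a selected $P'$ of no greater weight.*

Only the order of the weights matters in Fact 3, so they may be real.

An *elimination forest* of a graph is a rooted forest on its nodes in which the ends of every edge are ancestor and descendant. Its *depth* is the largest number of nodes on a root-to-leaf path. Every connected set has a *top node*, which is an ancestor of all its other members.

Throughout, we put
$$\beta=2\kappa^2h^3,\qquad R=128D,\qquad s=100\beta^2R^2\lceil\sqrt k\,\rceil=O(h^9\sqrt k).$$

## 4 ALGORITHMS FOR NON-PARAMETRIC SCAN STATISTICS

We cut the network recursively, keep $O(s)$ nodes of each cut, and discard the rest of the cut. The kept nodes induce a graph of treewidth $O(s)$, on which dynamic programming is fast. Two ideas ensure that an unknown optimal set survives often enough: *spreading the cut* and *remembering exposure*.

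### 4.1 First Idea: Spreading the Cut

Give the nodes of a graph $H$ positive lengths. The length of a path is the sum over all its nodes. The *diameter* of a set is the largest distance in $H$ between two of its members, possibly equal.

**Lemma 4.1.** *Let $H$ be $K_h$-minor-free, let $L\ge1$ be an integer, and let the nodes have nonnegative integer weights of total $M\ge1$. One can compute $x:V(H)\to\mathbb R_{\ge0}$ with $\|x\|\le64D$ such that, under the lengths $x(v)+1/L$, every set of diameter at most 1 has weight at most $M/4$. The algorithm is deterministic and takes time $(hLM)^{O(1)}$ times the size of $H$.*

*Proof.* Let $\mu$ be the weight divided by $M$, and start with $x=0$. While some node $c$ of positive weight has $\mu$-mass more than $1/4$ within distance 1, perform the following *update*. Take a shortest-path tree from $c$ spanning the nodes within distance 1. Let $f(v)$ be the mass of the subtree at $v$, or zero if $v$ is outside the tree. Replace $x$ by $x+f/L$.

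When the loop ends, the diameter condition holds. It remains to bound $\|x\|$ and the number of updates.

Each root path has length at most 1, so $\sum_vf(v)(x(v)+1/L)\le1$. Since $f\le1$, an update increases $\|x\|^2$ by $2\langle x,f\rangle/L+\|f\|^2/L^2\le2/L$. After $T\ge1$ updates with average vector $\bar f=Lx/T$, we therefore have
$$\|x\|^2\le2T/L,\qquad\|\bar f\|^2\le2L/T.$$
Put $r=16D$. We claim that $\|\bar f\|^2>1/(4r^2)$. This gives $T<8r^2L$ and $\|x\|<4r=64D$.

Suppose the claim fails. Independently choose $r$ of the $T$ trees uniformly with replacement, and $r$ nodes $y_1,\dots,y_r$ from $\mu$. Call $(a,b)$ *present* if $y_b$ lies in the $a$th chosen tree, and let $P_{ab}$ be its path to the root. The expected number of present pairs exceeds $r^2/4$.

Two present pairs $(a,b),(a',b')$ *conflict* if $a\ne a'$, $b\ne b'$, and their paths meet. By independence, this has probability at most $\sum_v\bar f(v)^2$. The expected number of conflicts is thus at most $(r^4/2)\|\bar f\|^2\le r^2/8$.

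In some outcome, removing one pair per conflict leaves more than $r^2/8=D\cdot2r$ pairs. They form a bipartite graph $\Gamma$ with more than $D|V(\Gamma)|$ edges. Deleting nodes of degree at most 1 preserves this inequality, so we may assume that $\Gamma$ has minimum degree at least 2.

We show that $\Gamma$ is a minor of $H$, contradicting Fact 1. Using only the paths that belong to edges of $\Gamma$, define
$$U_a=\{v: v\in P_{ab}\text{ for at least two indices }b\},\qquad U'_b=\bigcup_a(P_{ab}\setminus U_a).$$
The set $U_a$ contains the root of its tree and is closed under taking parents, so it is connected.

For an edge $ab$, we have $y_b\notin U_a$. Otherwise $y_b$ would lie on some $P_{ab'}$ with $b'\ne b$ and on some $P_{a'b}$ with $a'\ne a$, which is a conflict. Thus $P_{ab}\setminus U_a$ is a path that starts at $y_b$ and ends next to $U_a$. It follows that $U'_b$ is connected and adjacent to $U_a$.

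These sets are pairwise disjoint:

- A node of $U_a\cap U_{a'}$, with $a\ne a'$, lies on paths $P_{ab},P_{a'b'}$ that can be chosen with $b\ne b'$.
- A node of $U_a\cap U'_b$ lies on some $P_{a'b}\setminus U_{a'}$, which forces $a'\ne a$. It also lies on some $P_{ab'}$ with $b'\ne b$.
- A node of $U'_b\cap U'_{b'}$, with $b\ne b'$, lies on some $P_{ab}\setminus U_a$ and some $P_{a'b'}$, which forces $a\ne a'$.

Each case gives a conflict. This proves the claim.

Each update tests at most $M$ centers. All lengths are multiples of $1/(LM)$, so a search to distance 1 with a bucket queue takes time linear in the size of $H$ plus $LM$. □

**Lemma 4.2.** *Let $H$ be $K_h$-minor-free, with lengths $\ell(v)=(z(v)+2)/L$ for integers $0\le z(v)\le RL$. One can sample $X\subseteq V(H)$ such that $\Pr[v\in X]\le\beta\ell(v)$ for every $v$, and every component of $H-X$ has diameter at most 1. The time is $(hL)^{O(1)}$ times the size of $H$.*

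*Proof.* Put $g=4\kappa h^2L$. Replace each edge $uv$ by a path of $g\ell(u)+g\ell(v)$ edges. Since $h\ge4$, this creates no $K_h$ minor. The *star* of $v$ consists of $v$ and the first $g\ell(v)$ edges of each path leaving $v$.

Apply Fact 2 with $\delta=4L$ and independent uniform offsets. Put $v$ in $X$ if $\ell(v)>1/2$ or its star loses an edge.

While a star is intact, it spans at most $2g\ell(v)$ gaps between BFS levels. One round therefore breaks it with probability at most $2g\ell(v)/\delta=2\kappa h^2\ell(v)$. Summing over the rounds gives $\beta\ell(v)$. If $\ell(v)>1/2$, this bound exceeds 1 anyway.

Stars of adjacent nodes intersect, so each component of $H-X$ lies in one final component. Any two of its nodes $u,v$ are joined by at most $\kappa h^2\delta=g$ edges of the subdivided graph. The corresponding path $P$ in $H$ satisfies $g(2\ell(P)-\ell(u)-\ell(v))\le g$. Hence $\ell(P)\le1$. □

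### 4.2 Second Idea: Remembering Exposure

A node may be at risk in many successive cuts, and we cannot afford to pay for each of them separately. We record its past exposure in a weight $\omega(v)$ that *at least doubles* at every step.

Each cut is balanced with respect to $\omega$, so the total weight of a region stays bounded despite the doubling. A cut node is kept with probability proportional to $\sqrt{\omega(v)}$, capped at 1. The total risk to a node is then a geometric series.

The depth of the recursion is controlled by the next lemma, which we prove in Section 4.4.

**Lemma 4.3.** *Let $d$ be either (a) $(2hk)^{2^h}$ or (b) a suitable value of the form $(hk\log n)^{O(1)}$. In time $d^{O(1)}n$, one can sample a set $X_0$ and an elimination forest of $G-X_0$ of depth at most $d$, with $\Pr[v\in X_0]\le1/(2k)$ for every $v$.*

Fix either value of $d$, and put $L=100\beta kd$.

**ALGORITHM 1:** Cover$(G,h,k)$

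1. Draw $X_0$ and a forest by Lemma 4.3. Set $Y=\emptyset$.
2. Call Split$(C,\emptyset,0)$ for each component $C$ of $G-X_0$. Return $Y$ and the bags.

**procedure** Split$(C,B,\omega)$

3. Let $H$ be the graph on $C\cup B$ formed by the edges of $G$ with an end in $C$.
4. Apply Lemma 4.1 to $H$ twice: with weights $\omega$ (zero on $B$) to get $x_1$, and with the indicator of $B$ to get $x_2$. Use the zero vector if the weights vanish. Set $z=\lfloor L(x_1+x_2)\rfloor$.
5. For $v\in C$, set $\omega'(v)=2\omega(v)+z(v)^2$ and $q(v)=\min\{1,\sqrt{k\omega'(v)}/L\}$.
6. Draw $X$ by Lemma 4.2, repeating until $q(X\cap C)+|X\cap B|\le2s$.
7. Form $K$ by taking each $v\in X\cap C$ independently with probability $q(v)$, repeating until $|K|\le8s$.
8. Let $u$ be the top node of $C$. Add $K\cup\{u\}$ to $Y$, and create the bag $B\cup K\cup\{u\}$.
9. For each component $C'$ of $G[C\setminus(X\cup\{u\})]$, call Split$(C',B',\omega'|_{C'})$, where $B'$ is the set of neighbors of $C'$ in this bag.

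We call $C$ the *region* of a call and $B$ its *boundary*. The bags are arranged as in the recursion, below a common empty root.

**Theorem 4.4.** *On a $K_h$-minor-free graph, Cover returns a set $Y$ and a tree decomposition of $G[Y]$ of width at most $24s$, with at most $n+1$ bags, in expected time $d^{O(1)}n$. For every $Z\subseteq V$ with $|Z|\le k$,*
$$\Pr[Z\subseteq Y]\ge2^{-4s-2}.$$

We first establish the invariants of the recursion.

**Lemma 4.5.** *Every call satisfies $\omega(C)\le2R^2L^2$ and $|B|\le16s$. Each attempt in lines 6 and 7 succeeds with probability at least $1/2$.*

*Proof.* The two bounds hold for the initial calls. Assume that they hold for a given call. We have $\|z\|\le RL$, so $\omega'(C)\le5R^2L^2$.

If $\omega'(v)=0$, then $z(v)=q(v)=0$. Otherwise $\omega'(v)\ge1$, and
$$z(v)+2\le3\sqrt{\omega'(v)}.\tag{1}$$
For one attempt in line 6, Lemma 4.2 and (1) give
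$$\mathbb E\,q(X\cap C)\le\frac{3\beta\sqrt k\,\omega'(C)}{L^2}\le15\beta R^2\sqrt k\le0.15s.$$
By Cauchy–Schwarz and the bounds $\beta R\le\sqrt s/10$ and $L\ge100\beta$,
$$\mathbb E|X\cap B|\le\beta R\sqrt{|B|}+2\beta|B|/L\le0.4s+0.32s.$$
The two expectations sum to less than $s$, so Markov's inequality applies to line 6. It also applies to line 7, where one attempt has expected size at most $2s$.

Since $(z+2)/L\ge x_i+1/L$ for $i=1,2$, each component of $H-X$ has $\omega$-weight at most $\omega(C)/4$ and contains at most $|B|/4$ nodes of $B$. A child region $C'$ lies in one such component, together with all its neighbors in $B\setminus X$. Hence
$$\omega'(C')\le\tfrac12\omega(C)+\|z\|^2\le2R^2L^2,\qquad|B'|\le4s+2s+8s+1\le16s.\qquad\square$$

*Proof of Theorem 4.4.*

**The decomposition.** By induction on the recursion, $B$ contains every neighbor of $C$ that lies outside $C$ and belongs to the final set $Y$. A node enters $Y$ in exactly one call. It appears in another bag only by inheritance from the parent bag, so its bags form a subtree.

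Consider an edge $vv'$ of $G[Y]$. Its ends share a region until one of them, say $v$, enters $Y$. In the call where $v'$ enters $Y$, either $v$ enters too or $v$ is in the boundary. So the edge lies in a bag. By Lemma 4.5, each bag has at most $24s+1$ nodes.

**The running time.** Different calls have different top nodes, so there are at most $n$ calls. The top node of a child region is deeper in the forest, so the recursion has depth at most $d$. A call takes expected time $(hL)^{O(1)}\sum_{v\in C}(1+\deg v)$, and regions at the same depth are disjoint. Since $m\le Dn$ and $d\ge hk$, the total is $d^{O(1)}n$.

**The probability.** With probability at least $1/2$, the set $X_0$ misses $Z$. Fix such an outcome of line 1, and process the calls in depth-first order. The accepted sets $X,K$ of earlier calls determine $C,B,z,q$ in the current call. Once $X$ is accepted, let
$$J=\{v\in Z\cap X\cap C:q(v)<1\}.$$
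Cut nodes with $q(v)=1$ always enter $K$. Therefore $Z\subseteq Y$ provided that $J\subseteq K$ in every call.

Call $v\in J$ *fatal* if $q(v)=0$. Otherwise give it the *cost* $\log(2/q(v))$, which is at least 1.

Suppose that $J$ has no fatal node and has total cost at most $4s$. Then $|J|\le4s$, and we claim that
$$\Pr[J\subseteq K\mid\text{history},X]\ge2^{-\operatorname{cost}(J)}.\tag{2}$$
This is trivial if $J=\emptyset$. Otherwise, one attempt in line 7 takes all of $J$ with probability $\prod_{v\in J}q(v)$. Independently, it takes at most $4s$ other nodes with probability at least $1/2$. Such an attempt is accepted, which proves (2).

Now define a *guided run*. It draws each $X$ as the algorithm does. It aborts if it meets a fatal node, or if its accumulated cost, including that of the current $J$, exceeds $4s$. Otherwise it draws $K$ conditioned on $J\subseteq K$.

By (2), every completed trajectory has true probability at least $2^{-4s}$ times its guided probability. It therefore suffices to show that the guided run completes with probability at least $1/2$.

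Fix $v\in Z$. The calls whose regions contain $v$ form a chain of length at most $d$. By Lemma 4.5, conditioning on acceptance in line 6 at most doubles the probability that $v$ is cut. Thus $v$ is fatal in a given call with conditional probability at most $4\beta/L$. The probability of meeting any fatal node is at most $4\beta kd/L<1/4$.

In a call with $0<q(v)<1$, inequality (1) bounds the conditional probability of cutting $v$ by $6\beta q(v)/\sqrt k$. Since $q\log(2/q)\le2\sqrt q$ on $(0,1]$, the conditional expected cost of $v$ in that call is at most $12\beta\sqrt{q(v)/k}$.

Along the chain, $\omega'(v)$ at least doubles from each call to the next. So, on every trajectory, the values $\sqrt{q(v)}$ in the calls with $0<q(v)<1$ sum to at most $1/(1-2^{-1/4})<7$.

Summing over $Z$, the expected total cost is at most $84\beta\sqrt k\le s$. It exceeds $4s$ with probability at most $1/4$. The guided run therefore completes with probability at least $1/2$. □

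*Remark.* For fixed $h\ge5$, both parameters are optimal. Covering a square subgrid with at most $k$ nodes can require width $\Omega(\sqrt k)$.

For the probability, take a grid tiled by $4w\times4w$ blocks. A set inducing treewidth at most $w$ omits at least $w$ nodes of each block, since otherwise $3w$ intact rows and $3w$ intact columns give a $3w\times3w$ grid minor. Such a set contains $k$ independent uniform nodes with probability at most $e^{-k/(16w)}$. By averaging, any sampler of width $w=O(\sqrt k)$ covers some set of at most $k$ nodes with probability only $2^{-\Omega(\sqrt k)}$.

### 4.3 CoverScanNP

To treat all significance levels at once, we give each node one or two *options*. An option is a pair consisting of an integer label in $[0,M]$ and a real value.

A *solution* is a nonempty connected set of at most $k$ nodes, with an option chosen at each node. Its *signature* is the pair (sum of labels, number of nodes). Its *value* combines the chosen values by an operation $\oplus$, which is either $+$ or $\max$.

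**ALGORITHM 2:** CoverScanNP$(G,F,h,k,\epsilon)$

1. For a counting statistic, give $v$ the options $(1,p(v))$ and $(0,0)$, and let $\oplus=\max$. For an additive statistic, give it the option $(0,-w(v))$, and let $\oplus=+$.
2. Run $\lceil\log(1/\epsilon)\rceil$ independent batches of $2^{4s+3}$ trials. Stop a batch if it exceeds four times the bound on its expected time.
3. In each trial, run Cover and find a minimum-value solution in $G[Y]$ for every attainable signature.
4. Return the set $S^*$ of highest score $F$ among those found, or any single node if none was found.

**Theorem 4.6.** *Let $F$ be a counting or additive statistic, let $G$ be $K_h$-minor-free, and let $0<\epsilon\le1/2$. CoverScanNP returns a connected set $S^*$ with $|S^*|\le k$ and $\Pr[F(S^*)=OPT(F,k)]\ge1-\epsilon$. The two choices of $d$ give the following bounds.*

*(a) For fixed $h$, it uses time $2^{O(\sqrt k)}n\log(1/\epsilon)$ and space $2^{O(\sqrt k)}n$.*

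*(b) For every $h$, it uses time $2^{O(h^9\sqrt k)}n(\log n)^{O(1)}\log(1/\epsilon)$, with absolute constants.*

Line 3 uses the rank-based dynamic program of Bodlaender et al. (2015). We check that it works for both choices of $\oplus$.

**Lemma 4.7.** *Given a tree decomposition of $G[Y]$ of width $w$ with $O(n)$ bags, and labels bounded by $M\ge1$, one can find a minimum-value solution for every attainable signature in time $2^{O(w)}k^{O(1)}M^2n$.*

*Proof.* Convert the decomposition to a nice one with $O(wn)$ bags, an empty root, and empty leaves. Each other bag introduces a node, forgets a node, or joins two copies of itself. This conversion, and listing the edges inside each bag, take time $w^{O(1)}n$.

For a bag $y$, let $V_y$ be the union of the bags at or below it. A *partial solution* is a possibly empty set $S\subseteq V_y$ of at most $k$ nodes, with options chosen on $S\setminus y$, such that every component of $G[S]$ meets $y$. Its *type* consists of $U=S\cap y$ and the signature of $S\setminus y$. Its components induce a partition of $U$.

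Working upward, we generate partial solutions from those stored at the children.

- When $v$ is introduced, either omit it or add it and merge the blocks adjacent to it.
- At a join, take the union of two partial solutions with the same $U$.
- When a node outside $U$ is forgotten, keep the partial solution unchanged.
- When $v\in U$ is forgotten, choose its option. If $U=\{v\}$, record a complete solution. Otherwise, keep the result only if $v$ was not a block by itself.

After each insertion, Fact 3 prunes the list for that type to at most $2^{w+1}$ entries. For $U=\emptyset$, the only partial solution is the empty one. Storing entries with back-pointers gives the stated time.

For correctness, take any solution $S$. The bags meeting $S$ form a subtree. Its highest bag $y^*$ contains exactly one node of $S$, which is forgotten next.

We claim the following for every bag $y$ at or below $y^*$. The part $S\cap V_y$ can be exchanged for a stored partial solution of the same type, without disconnecting $S$ or increasing its value.

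If $U=S\cap y$ is empty, this part is empty and the claim is trivial. Otherwise, first perform the exchanges at the children, by induction. They alter disjoint sets of forgotten nodes, so afterward $S\cap V_y$ is among the generated partial solutions.

Let $P$ be its partition, and let $Q$ be the partition of $U$ induced by the components of $G[S\setminus(V_y\setminus y)]$. Connectivity of $S$ means that $P\vee Q=\{U\}$. Fact 3 supplies a stored replacement that keeps $S$ connected. Since $\oplus$ is monotone, the total value does not increase.

Taking $y=y^*$ shows that a solution with the same signature and no greater value is recorded. □

*Proof of Theorem 4.6.* Fix an optimal set $Z$, and suppose that $Z\subseteq Y$ in some trial.

For a counting statistic, let $\alpha$ attain $F(Z)$ and put $a=W(Z,\alpha)$. Labeling the $a$ significant nodes by 1 gives a solution of signature $(a,|Z|)$ and value at most $\alpha$. The set $S$ found for this signature therefore has $|S|=|Z|$ and $W(S,\alpha)\ge a$. Hence $F(S)\ge F(Z)$.

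For an additive statistic, the set $S$ found for signature $(0,|Z|)$ has $w(S)\ge w(Z)$. Again $F(S)\ge F(Z)$.

By Theorem 4.4, a full batch misses $Z$ with probability at most $e^{-2}$. By Markov's inequality, it is stopped early with probability at most $1/4$. Each batch thus succeeds with probability more than $1/2$, which gives the error bound.

By Theorem 4.4 and Lemma 4.7, the total time is $2^{O(s)}d^{O(1)}n\log(1/\epsilon)$. Space is reused between batches. In case (a), $s=O(\sqrt k)$ and $d=k^{O(1)}$. In case (b), the powers of $h$ and $k$ in $d^{O(1)}$ are absorbed by $2^{O(s)}$. □

### 4.4 Techniques for Scaling

It remains to prove Lemma 4.3. Both constructions keep the unprocessed nodes in *pieces*, with no edges between different pieces. A node leaves its piece in one of two ways. It may be *deleted*, meaning that it joins $X_0$. Or it may be *placed* in the forest, as a child of the last node placed from a piece containing it, or as a root if there is none.

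When the first end of a surviving edge is placed, the other end is in the same piece and will become its descendant. The result is therefore an elimination forest. The depth of $v$ is the number of placements made from pieces containing $v$.

#### 4.4.1 Depth Independent of the Network Size

*Proof of Lemma 4.3(a).* Put $N_0=1$, $L_j=2hkN_j$, and $N_{j+1}=N_jL_j$. Then $N_j=(2hk)^{2^j-1}$.

We define a procedure Clear$_j(C;A_1,\dots,A_j)$ for a connected piece $C$. It deletes or places some nodes and returns the rest as connected pieces, *each disjoint from at least one $A_i$*. In particular, Clear$_0$ returns nothing. We run Clear$_0$ on each component of $G$. The procedure has four steps.

1. If $C$ misses some $A_i$, return $C$.
2. Run BFS in $G[C]$ from any root. Let $P$ consist of the root and the tree paths to one node of each $A_i\cap C$.
3. Delete the levels in a uniformly random residue class modulo $L_j$. In each remaining component, place its nodes from $P$. Put the components of what is left in a queue.
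4. While the queue is nonempty, remove a piece $C'$. If it misses one of $A_1,\dots,A_j$, add it to the output. Otherwise, let $\lambda$ be its least level, and let $A_{j+1}$ be its set of nodes at that level. Call Clear$_{j+1}(C';A_1,\dots,A_{j+1})$ and add the returned pieces to the queue.

Every call satisfies the following invariant. *There are disjoint, pairwise adjacent, connected sets $H_1,\dots,H_j\subseteq V\setminus C$ such that each node of $A_i\cap C$ has a neighbor in $H_i$.*

To check it for the call in step 4, let $H_{j+1}$ be $P$ together with all nodes of $C$ at levels below $\lambda$. This set is connected and disjoint from $C'$ and from the earlier sets. It is adjacent to each $H_i$ because $P$ meets $A_i$. Finally, $\lambda\ge1$ because the root is in $P$, so $H_{j+1}$ contains the BFS parent of each node of $A_{j+1}$. These sets are used only in the analysis.

If a call passes step 1, then $H_1,\dots,H_j,C$ form a $K_{j+1}$ minor. Hence $j\le h-2$, and $P$ has at most $h$ nodes in each level.

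Each component in step 3 spans fewer than $L_j$ levels. A returned piece that is not output misses $A_{j+1}$, so its least level has increased. A call of index $j$ therefore passes any one node to at most $L_j$ subcalls. Thus the procedure terminates, and each node takes part in at most $N_j$ calls of index $j$.

The deletion probability of a node is at most $\sum_{j\le h-2}N_j/L_j<1/(2k)$. Its depth is at most
$$\sum_{j\le h-2}N_j\cdot hL_j\le h^2N_{h-1}\le(2hk)^{2^h}.$$
Charge the handling of returned pieces to the call that returned them. Then a call costs $O(h\sum_{v\in C}(1+\deg v))$ apart from its subcalls, and the total time is $d^{O(1)}n$. □

#### 4.4.2 Large Excluded Minors

*Proof of Lemma 4.3(b).* Put $\rho=\lceil1+\log n\rceil$ and $L'=8\beta k\rho$. For a connected piece $C$, apply Lemma 4.1 to $G[C]$ with unit weights and parameter $L'$. Set $z=\lfloor L'x\rfloor$, and draw $X$ by Lemma 4.2.

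Place the nodes of $X$ with $z(v)\ge1$, of which there are at most $(RL')^2$. Delete the other nodes of $X$, and recurse on the components.

Each component has at most $|C|/4$ nodes, so a node takes part in at most $\rho$ calls. The depth is at most $d=\rho(RL')^2$. The deletion probability is at most $2\beta\rho/L'=1/(4k)$.

To make Lemma 4.1 fast for these weights, use Dijkstra's algorithm and test only $O(\log(nL'))$ random centers before each update. The bounds on $\|x\|$ and on the number of updates do not depend on which centers are used. If a set of diameter at most 1 holds more than a quarter of $C$, each random center falls in it, and triggers an update, with probability more than $1/4$.

There are $O(\rho nD^2L')$ rounds of tests in total. With a suitable constant in the number of centers, the probability that any loop ends prematurely is at most $1/(4k)$. Only in that event can a component be too large, and we then delete the whole component.

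So the depth bound always holds, the deletion probability is at most $1/(2k)$, and the time is $d^{O(1)}n$. □

## 5 ALGORITHMS FOR PARAMETRIC SCAN STATISTICS

Cover never reads the node data, so it applies unchanged to parametric scores. Theorem 5.3 of Cadena et al. (2019) states the bound $O((2e)^km\,b(V)^2\log(n/\epsilon))$ for this setting.

**Theorem 5.1.** *Fix $h$. Let $G$ be $K_h$-minor-free, and let $F$ be a monotone parametric statistic with integer baselines in $[1,M]$, computable in time polynomial in $|S|$. For $0<\epsilon\le1/2$, Problem 1 can be solved with probability at least $1-\epsilon$ in time $2^{O(\sqrt k)}M^2n\log(1/\epsilon)$.*

*Proof.* Run Algorithm 2 with the single option $(b(v),-c(v))$ at each node and $\oplus=+$. Suppose an optimal set $Z$ lies in $Y$. The set $S$ found for signature $(b(Z),|Z|)$ then has $b(S)=b(Z)$ and $c(S)\ge c(Z)$, so it is optimal. The probability and time bounds follow as in Theorem 4.6(a), with the factor $M^2$ from Lemma 4.7. □

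## 6 CONCLUSIONS

On networks excluding a fixed minor, counting and additive scan statistics can be maximized exactly, with constant success probability, in time $2^{O(\sqrt k)}n$. The covering theorem behind this result requires neither a particular score nor a connected solution, so it may be useful for other searches for small subgraphs.

We leave open whether the algorithm can be derandomized in linear time and whether its constants can be made practical. The optimality remark after Theorem 4.4 concerns covering only; it does not exclude faster algorithms of another kind.

## APPENDIX

## A HARDNESS ON UNRESTRICTED NETWORKS

*Proof of Theorem 3.1.* By Theorem 1.1 of Koana and Kumabe (2026), solving Set Cover on $u$ elements in time $2^{o(u)}$ times a polynomial in the input size implies $\mathsf{FPT}=\mathsf{W[1]}$. As there, $2^{o(u)}$ means $2^{u/\gamma(u)}$ for a computable, nondecreasing, unbounded function $\gamma$.

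Take an instance with $u\ge1$ elements and budget $t\le u$. Create a node for each element, a node for each set, and a root. Join each set to its elements and to the root. Put $k=u+t+1$ and $\alpha=\alpha_{\max}=4^{-k}$. Give the root and the elements $p$-value $\alpha$, and give the sets $p$-value 1.

A connected set of at most $k$ nodes containing all $u+1$ significant nodes exists if and only if there is a cover of size at most $t$.

A set with no significant node scores zero. A set with $j\le k$ nodes, of which $a\ge1$ are significant, has BJ score
$$2ka+(j-a)\log\frac1{1-\alpha}-jH_2(a/j),$$
where $H_2$ is the binary entropy. This lies in $[2ka-k,\,2ka+k)$. Hence $OPT(F,k)\ge2ku+k$ exactly when the cover exists, and in that case every optimal set contains all significant nodes. Since $k\le2u+1$, the theorem follows. □
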